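# Tight Adaptive Composition Theorems for Maximal Leakage of a Binary Secret to a Quantum Adversary

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary secret $X$ is attacked in $n$ adaptive stages, and stage $i$ has maximal leakage at most $\ell_i$. For classical observations, Issa and Wagner showed that the total leakage is at most $\log(2-\prod_i(2-e^{\ell_i}))$. We determine how far this bound extends to adversaries with finite-dimensional quantum systems. If the actions are classical, it holds unchanged for quantum observations and quantum memory, although no single mechanism dominates all others. If the actions are quantum, and the leakage of a stage is maximized over all probes, including entangled ones, it fails. The exact worst case is then $\log(1+\sin\min\{\pi/2,\sum_i\arcsin(e^{\ell_i}-1)\})$, and a non-adaptive attack that receives one classical bit per stage attains it. Equivalently, the arcsine of the normalized diamond distance is subadditive under composition of arbitrary channels. Two channels at normalized diamond distance $\alpha\in(0,1)$ therefore need at least $\pi/(2\arcsin\alpha)$ queries to be distinguished without error.**

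***Index Terms*—adaptive composition, maximal leakage, quantum channel discrimination, trace distance, diamond norm**

## I. Introduction

A system that reveals little in one interaction may still give away its secret to an adversary who interacts with it repeatedly and chooses each action in light of earlier answers. A composition theorem turns a limit on the leakage of each stage into a limit on the total. Issa and Wagner [1] proved such a theorem for maximal leakage [2] and a binary secret $X$. If stage $i$ leaks at most $\ell_i$ whatever the earlier observations were, then

$$\mathscr L(X\to Y^n)\le\log\Big(2-\prod_{i=1}^n(2-e^{\ell_i})\Big). \tag{1}$$

Independent binary erasure channels (BECs) attain equality, so the right side cannot be lowered. We ask instead how powerful the adversary can be before (1) fails, and what replaces it when it does.

The proof of (1), like that of the optimal composition theorem for differential privacy [3], simulates every feasible stage from one dominating mechanism. Asymptotic composition was studied in [4], and bounds for classical networks appear in [5]. Maximal leakage was extended to quantum states in [6] and to quantum channels in [7]. For a binary secret, composition then becomes a question about trace distance. The standard answer is the hybrid argument, under which the distances of the stages add [8]. Exact answers are known for unitary channels [9], [10] and for von Neumann measurements [11], [12], where certain angles add. For general channels, angles defined through fidelity are subadditive [13], [14]. However, a trace distance of $\alpha$ only guarantees a root fidelity of $1-\alpha$, so this route charges an angle of about $\sqrt{2\alpha}$ to a stage with small $\alpha$. Error exponents for quantum states and for classical-input channels are given in [15], [16].

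In this paper, we find the exact worst-case leakage for every $n$ in two models, both with binary $X$ and finite-dimensional systems. The maximal leakage of a pair of states is

$$\mathscr L(\rho_0,\rho_1)=\log\max_{\{F_y\}}\sum_y\max_{x\in\{0,1\}}\operatorname{Tr}F_y\rho_x, \tag{2}$$

where the outer maximum is over measurements [6]. In the first model, the adversary receives and stores quantum states but sends only classical actions. We show that (1) still holds. In the second, the adversary may send quantum probes. Here (1) fails, and we show that the correct rule is to add the angles $\arcsin(e^{\ell_i}-1)$. The example attaining this rule is essentially known [11], [12]. Our contribution is the matching bound for all channels and all adaptive strategies. To our knowledge, both upper bounds are new.

Both proofs rest on a decomposition of any two states into pairs of rank-one operators with no increase in total trace distance. It takes the place of the coupling in [1], and we show that the coupling itself has no quantum counterpart. As consequences, we obtain a sharp form of the hybrid argument, the least number of stages that can disclose $X$ completely, and a composition bound for approximate quantum differential privacy under tensor products.

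## II. Main Results

*Notation:* All Hilbert spaces are finite-dimensional and logarithms are natural. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|$ for the operator norm or the norm of a vector. An *effect* is an operator $E$ with $0\le E\le I$. For states $\rho,\sigma$,

$$T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1=\max_{0\le E\le I}\operatorname{Tr}E(\rho-\sigma).$$

Merging the outcomes in (2) according to the maximizing $x$ gives

$$\mathscr L(\rho_0,\rho_1)=\log\big(1+T(\rho_0,\rho_1)\big). \tag{3}$$

The *normalized diamond distance* between two channels is

$$T_\diamond(\mathcal N_0,\mathcal N_1)=\sup_\omega T\big((\mathcal N_0\otimes\mathrm{id})(\omega),(\mathcal N_1\otimes\mathrm{id})(\omega)\big),$$

where $\omega$ ranges over states of the input and a reference system. By (3), $\log(1+T_\diamond)$ is the most that a single use can leak.

**Definition 1** (Quantum $\vec\ell$-Leakage Adaptive Mechanism). *Let $\vec\ell\in[0,\log2]^n$. A* quantum $\vec\ell$-LAM *consists of registers $Q_0,\dots,Q_n$, a state $\omega$ of $Q_0$ that does not depend on $x$, and channels $\mathcal N_{i,x}$ from $Q_{i-1}$ to $Q_i$, for $x\in\{0,1\}$, such that*

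$$\log\big(1+T_\diamond(\mathcal N_{i,0},\mathcal N_{i,1})\big)\le\ell_i,\qquad i=1,\dots,n.$$

*We set $\omega_{0,x}=\omega$, $\omega_{i,x}=\mathcal N_{i,x}(\omega_{i-1,x})$, and $\mathscr L(X\to Q_n)=\mathscr L(\omega_{n,0},\omega_{n,1})$.*

*The mechanism has* classical actions *if every stage has the form*

$$\mathcal N_{i,x}(\xi)=\sum_k\mathcal I_{i,k}(\xi)\otimes\tau_{i,k,x}. \tag{4}$$

*Here the $\mathcal I_{i,k}$ are finitely many completely positive maps, not depending on $x$, whose sum over $k$ preserves trace, and the $\tau_{i,k,x}$ are states with $\mathscr L(\tau_{i,k,0},\tau_{i,k,1})\le\ell_i$ for all $k$.*

The register $Q_i$ is everything the adversary holds after stage $i$. Its private memory and its own processing can be absorbed into $\mathcal N_{i,x}$, since neither increases $T_\diamond$. In (4), the adversary measures its memory to select an action $k$ and receives a fresh state in reply. The mechanisms of [1] are the case in which $Q_i$ stores $Y^i$, the action is $k=y^{i-1}$, and all states are diagonal.

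Throughout, we write

$$\alpha_i=e^{\ell_i}-1\in[0,1],\qquad\beta_i=\arcsin\alpha_i\in[0,\pi/2].$$

**Theorem 1.** *Every quantum $\vec\ell$-LAM with classical actions satisfies*

$$\mathscr L(X\to Q_n)\le\log\Big(2-\prod_{i=1}^n(1-\alpha_i)\Big). \tag{5}$$

*Equality holds for independent BECs with erasure probabilities $1-\alpha_i$.*

**Theorem 2.** *Every quantum $\vec\ell$-LAM satisfies*

$$\mathscr L(X\to Q_n)\le\log\Big(1+\sin\min\Big\{\frac\pi2,\sum_{i=1}^n\beta_i\Big\}\Big). \tag{6}$$

*For every $n$ and $\vec\ell$, equality is attained by a mechanism in which $n$ probe qubits are prepared in advance, and stage $i$ measures the $i$th probe and returns one classical bit.*

Thus a non-adaptive attack is the worst one in both models, as it is in [1], but the worst values differ. Take $\alpha_i=s/n$ and let $n\to\infty$. The largest possible trace distance between the adversary's final states tends to $1-e^{-s}$ with classical actions and to $\sin\min\{s,\pi/2\}$ with quantum actions. The hybrid argument gives only $\min\{s,1\}$ in either case.

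### A. Reduction to Rank-One Pairs

We begin with the trace distance between two unnormalized pure states.

**Lemma 1.** *For vectors $\psi,\phi$, let*

$$m=\tfrac12\big(\|\psi\|^2+\|\phi\|^2\big),\qquad d=\tfrac12\big(\|\psi\|^2-\|\phi\|^2\big),\qquad c=|\langle\psi,\phi\rangle|,$$

*and let $t=\frac12\|\psi\psi^\dagger-\phi\phi^\dagger\|_1$. Then $t=\sqrt{m^2-c^2}$ and $t\ge|d|$.*

*Proof of Lemma 1:* The operator $H=\psi\psi^\dagger-\phi\phi^\dagger$ has at most one positive and at most one negative eigenvalue. Denote them by $\lambda_1\ge0\ge\lambda_2$, using zero for one that is absent. Then

$$4t^2=(\lambda_1-\lambda_2)^2=2\operatorname{Tr}H^2-(\operatorname{Tr}H)^2=4m^2-4c^2.$$

Also $2t=\|H\|_1\ge|\operatorname{Tr}H|=2|d|$. ∎

The next step uses Jordan's lemma [17]: given two orthogonal projections on a finite-dimensional space, the space is an orthogonal direct sum of subspaces of dimension one or two that are invariant under both projections, and on each of which both projections have rank at most one.

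**Lemma 2.** *Let $\rho,\sigma\ge0$, with arbitrary traces. There are finitely many vectors $\psi_j,\phi_j$, some possibly zero, such that*

$$\rho=\sum_j\psi_j\psi_j^\dagger,\qquad\sigma=\sum_j\phi_j\phi_j^\dagger,\qquad\sum_j\|\psi_j\psi_j^\dagger-\phi_j\phi_j^\dagger\|_1=\|\rho-\sigma\|_1. \tag{7}$$

*Proof of Lemma 2:* Let $\rho,\sigma$ act on $\mathcal H$, and let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $\rho-\sigma$. Then $\rho+\Delta_-=\sigma+\Delta_+$. Define maps from $\mathcal H$ to $\mathcal H\oplus\mathcal H$ by

$$L=\begin{bmatrix}\rho^{1/2}\\ \Delta_-^{1/2}\end{bmatrix},\qquad L'=\begin{bmatrix}\sigma^{1/2}\\ \Delta_+^{1/2}\end{bmatrix}.$$

Since $L^\dagger L=L'^\dagger L'$, the assignment $Lv\mapsto L'v$ is an isometry between their ranges. It extends to a unitary $U$ with $L'=UL$. Let $P$ project onto the first copy of $\mathcal H$, and let $P'=U^\dagger PU$. Then

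$$L^\dagger PL=\rho,\qquad L^\dagger(I-P)L=\Delta_-,$$
$$L^\dagger P'L=\sigma,\qquad L^\dagger(I-P')L=\Delta_+.$$

Apply Jordan's lemma to $P$ and $P'$, and let $\Pi_j$ be the projections onto the resulting subspaces. Both $P\Pi_j$ and $P'\Pi_j$ are projections of rank at most one. We may therefore write

$$L^\dagger P\Pi_jL=\psi_j\psi_j^\dagger,\qquad L^\dagger P'\Pi_jL=\phi_j\phi_j^\dagger.$$

Summing over $j$ gives the first two identities in (7). For the third, note that

$$\psi_j\psi_j^\dagger-\phi_j\phi_j^\dagger=L^\dagger(I-P')\Pi_jL-L^\dagger(I-P)\Pi_jL.$$

Both operators on the right are positive semidefinite, and their sums over $j$ are $\Delta_+$ and $\Delta_-$. Hence

$$\sum_j\|\psi_j\psi_j^\dagger-\phi_j\phi_j^\dagger\|_1\le\operatorname{Tr}\Delta_++\operatorname{Tr}\Delta_-=\|\rho-\sigma\|_1.$$

The reverse inequality is the triangle inequality. ∎

**Remark 1.** *Lemma 2 says that any two states can be obtained, by discarding a classical label $j$, from two states that are pure given the label and have the same trace distance. Paired pure-state decompositions also underlie the transport distances of [18]. There the two members of each pair carry equal weight, which we do not require.*

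### B. Proof of Theorem 1

For $\rho,\sigma\ge0$, define their *overlap*

$$\mu(\rho,\sigma)=\tfrac12\big(\operatorname{Tr}\rho+\operatorname{Tr}\sigma-\|\rho-\sigma\|_1\big)\ge0.$$

For states, $\mu=1-T$. By the triangle inequality,

$$\mu\Big(\sum_j\rho_j,\sum_j\sigma_j\Big)\ge\sum_j\mu(\rho_j,\sigma_j), \tag{8}$$

and the decomposition of Lemma 2 achieves equality in (8).

**Lemma 3.** *For all $\rho,\sigma,\rho',\sigma'\ge0$,*

$$\mu(\rho\otimes\rho',\sigma\otimes\sigma')\ge\mu(\rho,\sigma)\,\mu(\rho',\sigma'). \tag{9}$$

*Proof of Lemma 3:* Suppose first that all four operators have rank at most one. Let $(m,d,c,t)$ and $(m',d',c',t')$ be the parameters of the two pairs, as in Lemma 1. The overlap of the first pair is

$$m-t=g(m,c),\qquad\text{where } g(m,c):=m-\sqrt{m^2-c^2},$$

and $g$ is nonincreasing in $m$ for $m\ge c$. The tensor product pair has parameters $c''=cc'$ and

$$m''=\tfrac12\big[(m+d)(m'+d')+(m-d)(m'-d')\big]=mm'+dd'\le mm'+tt'.$$

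Moreover,

$$(mm'+tt')^2-(cc')^2=(mm'+tt')^2-(m^2-t^2)(m'^2-t'^2)=(mt'+tm')^2.$$

Therefore

$$g(m'',c'')\ge g(mm'+tt',cc')=mm'+tt'-mt'-tm'=(m-t)(m'-t'),$$

which is (9).

In general, use Lemma 2 to decompose the two pairs into pairs $(\rho_j,\sigma_j)$ and $(\rho'_k,\sigma'_k)$ of rank at most one. Then

$$\begin{aligned}\mu(\rho\otimes\rho',\sigma\otimes\sigma')&\overset{(a)}\ge\sum_{j,k}\mu(\rho_j\otimes\rho'_k,\sigma_j\otimes\sigma'_k)\\&\overset{(b)}\ge\sum_{j,k}\mu(\rho_j,\sigma_j)\,\mu(\rho'_k,\sigma'_k)\\&\overset{(c)}=\mu(\rho,\sigma)\,\mu(\rho',\sigma'),\end{aligned}$$

where (a) is (8), (b) is the rank-one case, and (c) follows from (7). ∎

We now turn to a stage of the form (4). Since the maps $\mathcal I_{i,k}$ are positive and their sum preserves trace, every Hermitian $H$ satisfies $\sum_k\|\mathcal I_{i,k}(H)\|_1\le\|H\|_1$. To see this, apply them separately to the positive and negative parts of $H$. It follows that

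$$\begin{aligned}\mu(\omega_{i,0},\omega_{i,1})&\overset{(a)}\ge\sum_k\mu\big(\mathcal I_{i,k}(\omega_{i-1,0}),\mathcal I_{i,k}(\omega_{i-1,1})\big)\,\mu(\tau_{i,k,0},\tau_{i,k,1})\\&\overset{(b)}\ge(1-\alpha_i)\sum_k\mu\big(\mathcal I_{i,k}(\omega_{i-1,0}),\mathcal I_{i,k}(\omega_{i-1,1})\big)\\&\overset{(c)}\ge(1-\alpha_i)\,\mu(\omega_{i-1,0},\omega_{i-1,1}),\end{aligned}$$

where (a) follows from (8) and Lemma 3, (b) from the leakage constraint and (3), and (c) from the preceding observation.

The initial overlap is $1$, so the final overlap is at least $\prod_i(1-\alpha_i)$. By (3), this is (5). For independent BECs, the only output possible under both inputs is the all-erasure sequence, whose probability is $\prod_i(1-\alpha_i)$. Equality therefore holds, as in [1]. ∎

### C. Proof of Theorem 2

With quantum actions, the secret can enter both the state that the adversary holds and the measurement applied to it. The next lemma bounds the combined effect. For $\beta\in[0,\pi/2]$, define

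$$f_\beta(s)=\sin\min\{\pi/2,\ \beta+\arcsin s\},\qquad s\in[0,1].$$

This function equals $s\cos\beta+\sqrt{1-s^2}\,\sin\beta$ on $[0,\cos\beta]$, where it increases to its maximum value $1$, and it is constant afterwards. It is thus concave and nondecreasing.

**Lemma 4.** *Let $\rho,\sigma$ be states, and let $E_0,E_1$ be effects with $\|E_0-E_1\|\le\alpha=\sin\beta$, where $\beta\in[0,\pi/2]$. Then*

$$\operatorname{Tr}\rho E_0-\operatorname{Tr}\sigma E_1\le f_\beta\big(T(\rho,\sigma)\big). \tag{10}$$

*Proof of Lemma 4:* Because $I-E_0\ge0$ and $E_1\ge0$, the formula

$$N(\psi,\phi)^2=\langle\psi,(I-E_0)\psi\rangle+\langle\phi,E_1\phi\rangle$$

defines a seminorm $N$ on pairs of vectors. For every vector $w$,

$$N(w,\pm w)^2=\|w\|^2-\langle w,(E_0-E_1)w\rangle,$$

and so

$$\sqrt{1-\alpha}\,\|w\|\le N(w,\pm w)\le\sqrt{1+\alpha}\,\|w\|. \tag{11}$$

Fix a pair $(\psi,\phi)\ne(0,0)$ with parameters $m,c,t$ as in Lemma 1. Changing the phase of $\phi$ affects neither these parameters nor $N(\psi,\phi)$, so assume that $\langle\psi,\phi\rangle=c$. Choose $\vartheta\in[0,\pi/2]$ with $\cos\vartheta=c/m$. By Lemma 1, $\sin\vartheta=t/m$. The vectors $u=(\psi+\phi)/2$ and $v=(\psi-\phi)/2$ satisfy

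$$\|u\|^2=\frac{m+c}2=m\cos^2\frac\vartheta2,\qquad\|v\|^2=\frac{m-c}2=m\sin^2\frac\vartheta2.$$

Since $(\psi,\phi)=(u,u)+(v,-v)$, we obtain

$$\begin{aligned}N(\psi,\phi)&\ge N(u,u)-N(v,-v)\\&\overset{(a)}\ge\sqrt m\Big(\sqrt{1-\alpha}\,\cos\frac\vartheta2-\sqrt{1+\alpha}\,\sin\frac\vartheta2\Big)\\&\overset{(b)}=\sqrt{2m}\,\cos\Big(\frac\pi4+\frac{\beta+\vartheta}2\Big),\end{aligned}$$

where (a) follows from (11), and (b) from the identities

$$\sqrt{1-\alpha}=\sqrt2\cos\Big(\frac\pi4+\frac\beta2\Big),\qquad\sqrt{1+\alpha}=\sqrt2\sin\Big(\frac\pi4+\frac\beta2\Big).$$

If $\beta+\vartheta\le\pi/2$, this lower bound is nonnegative, and squaring it gives $N(\psi,\phi)^2\ge m(1-\sin(\beta+\vartheta))$. Otherwise $f_\beta(t/m)=1$. In both cases,

$$N(\psi,\phi)^2\ge m\big(1-f_\beta(t/m)\big). \tag{12}$$

Now decompose $(\rho,\sigma)$ by Lemma 2 and omit any pair in which both vectors vanish. The parameters of the remaining pairs satisfy $\sum_jm_j=1$ and $\sum_jt_j=T(\rho,\sigma)$. By (12) and Jensen's inequality,

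$$\operatorname{Tr}\rho E_0-\operatorname{Tr}\sigma E_1=1-\sum_jN(\psi_j,\phi_j)^2\le\sum_jm_jf_\beta(t_j/m_j)\le f_\beta\big(T(\rho,\sigma)\big).$$

∎

To prove (6), let $\theta_i=\arcsin T(\omega_{i,0},\omega_{i,1})$, so that $\theta_0=0$. Fix $i\ge1$, and choose an effect $E$ with $\operatorname{Tr}E(\omega_{i,0}-\omega_{i,1})=\sin\theta_i$. The adjoint of a channel is positive and unital, so $E_x=\mathcal N_{i,x}^\dagger(E)$ is an effect. For every state $\xi$ of $Q_{i-1}$,

$$|\operatorname{Tr}\xi(E_0-E_1)|\le T\big(\mathcal N_{i,0}(\xi),\mathcal N_{i,1}(\xi)\big)\le\alpha_i.$$

Hence $\|E_0-E_1\|\le\alpha_i$, and Lemma 4 gives

$$\sin\theta_i=\operatorname{Tr}\omega_{i-1,0}E_0-\operatorname{Tr}\omega_{i-1,1}E_1\le\sin\min\{\pi/2,\theta_{i-1}+\beta_i\}.$$

Thus $\theta_i\le\theta_{i-1}+\beta_i$ for every $i$, and $\theta_n\le\min\{\pi/2,\sum_i\beta_i\}$. By (3), this is (6).

It remains to attain the bound. We use the entangled-probe method for distinguishing measurements [11], [12]. Choose $\gamma_i\in[0,\beta_i]$ whose sum is $\Gamma=\min\{\pi/2,\sum_i\beta_i\}$. At stage $i$, the system measures the $i$th probe with the observable

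$$O_{i,x}=e^{-\mathrm i(-1)^x\gamma_i}|0\rangle\langle1|+e^{\mathrm i(-1)^x\gamma_i}|1\rangle\langle0|$$

and returns the outcome $Y_i\in\{-1,1\}$. Outcome $y$ has effect $(I+yO_{i,x})/2$.

We first check the leakage constraint. We have $O_{i,0}-O_{i,1}=2\sin\gamma_i\,J$, where $J=-\mathrm i|0\rangle\langle1|+\mathrm i|1\rangle\langle0|$ has norm one. For any state $\xi$ of the probe and a reference, the outputs under $x=0$ and $x=1$ differ by

$$\sin\gamma_i\sum_{y=\pm1}y\,|y\rangle\langle y|\otimes\operatorname{Tr}_{\rm probe}\big[(J\otimes I)\xi\big].$$

This operator has trace norm at most $2\sin\gamma_i$. The stage therefore has $T_\diamond\le\sin\gamma_i\le\alpha_i$.

Prepare the probes in the state $\chi=(|0\cdots0\rangle+\mathrm i|1\cdots1\rangle)/\sqrt2$. Then

$$\mathbb E[Y_1\cdots Y_n\mid X=x]=\Big\langle\chi,\bigotimes_{i=1}^nO_{i,x}\,\chi\Big\rangle=\operatorname{Re}\big(\mathrm i\,e^{-\mathrm i(-1)^x\Gamma}\big)=(-1)^x\sin\Gamma.$$

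The event $\{Y_1\cdots Y_n=1\}$ thus has probability $(1+\sin\Gamma)/2$ when $x=0$ and $(1-\sin\Gamma)/2$ when $x=1$. The final trace distance is at least $\sin\Gamma$, so equality holds in (6). ∎

**Remark 2.** *The bound (6) is strictly larger than (5) whenever $n\ge2$ and all $\alpha_i\in(0,1)$. Indeed, (6) arises by iterating $f_{\beta_i}$ from $s=0$, whereas (5) arises by iterating its chord $s\mapsto\alpha_i+(1-\alpha_i)s$, which lies strictly below it on $(0,1)$. The example has classical outputs but does not contradict [1]. Given the earlier outputs, the state of the last probe depends on $X$, so the conditional leakage constraint of [1] is not met.*

## III. Full Disclosure, Distances, and Dominating Mechanisms

### A. Time to Full Disclosure

In [1], the bound (1) yields the largest Chernoff information compatible with a leakage constraint. That value also bounds the quantum Chernoff information, by the inequality $1-T(\rho,\sigma)\le\operatorname{Tr}\rho^s\sigma^{1-s}$, $0\le s\le1$, of [15]. Theorem 1 recovers the same exponent for adaptive attacks with classical actions. With quantum actions, disclosure can be complete after finitely many stages, as is known for particular channels [9], [19]. Theorem 2 identifies the earliest stage at which this can happen.

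**Corollary 1.** *Let $0<\alpha<1$ and $\ell_i=\log(1+\alpha)$ for all $i$.*

1. *With classical actions, the largest leakage $\mathscr L_n$ after $n$ stages is less than $\log2$ for every $n$, and*
$$\lim_{n\to\infty}-\frac1n\log(\log2-\mathscr L_n)=-\log(1-\alpha).$$
2. *With quantum actions, leakage $\log2$ is attainable if and only if*
$$n\ge\frac{\pi}{2\arcsin\alpha}.$$

*In particular, no adaptive protocol distinguishes two channels with $T_\diamond\le\alpha$ without error using fewer than $\lceil\pi/(2\arcsin\alpha)\rceil$ queries. For some such pair of channels, this many queries suffice.*

*Proof:* By Theorem 1, $\log2-\mathscr L_n=-\log(1-(1-\alpha)^n/2)$, which is asymptotic to $(1-\alpha)^n/2$. The second statement is Theorem 2. Error-free discrimination means that the final trace distance is $1$, which gives the query bound. For its sharpness, take $\gamma_i=\pi/(2n)$ in the construction above, so that every stage uses the same pair of channels. ∎

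For small $\alpha$, this improves the bound $n\ge1/\alpha$ from the hybrid argument by the optimal factor $\pi/2$.

### B. Composition of Distances

**Corollary 2.** *For any channels for which the compositions are defined,*

$$\arcsin T_\diamond(\mathcal M_0\circ\mathcal N_0,\mathcal M_1\circ\mathcal N_1)\le\arcsin T_\diamond(\mathcal M_0,\mathcal M_1)+\arcsin T_\diamond(\mathcal N_0,\mathcal N_1).$$

*The same inequality holds with $\otimes$ in place of $\circ$.*

*Proof:* Apply Theorem 2 with the two stages $\mathcal N_x\otimes\mathrm{id}$ and $\mathcal M_x\otimes\mathrm{id}$, and take the supremum over the initial state. A tensor product of two channels is the composition of each channel tensored with an identity. ∎

Corollary 2 does not come from a triangle inequality, because $\arcsin T$ is not a metric. The states $|0\rangle\langle0|$ and $|1\rangle\langle1|$ are each at angle $\pi/6$ from $I/2$, but at angle $\pi/2$ from each other.

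Since Lemma 3 allows arbitrary traces, it also applies to the quantity $\operatorname{Tr}(\rho-e^\varepsilon\sigma)_+$ that defines approximate quantum differential privacy [20].

**Corollary 3.** *If states $\rho_i,\sigma_i$ satisfy $\operatorname{Tr}(\rho_i-e^{\varepsilon_i}\sigma_i)_+\le\delta_i\le1$ for $i=1,\dots,n$, then*

$$\operatorname{Tr}\Big(\bigotimes_i\rho_i-e^{\sum_i\varepsilon_i}\bigotimes_i\sigma_i\Big)_+\le1-\prod_i(1-\delta_i).$$

*Proof:* For any states, $\operatorname{Tr}(\rho-e^\varepsilon\sigma)_+=1-\mu(\rho,e^\varepsilon\sigma)$. Apply Lemma 3 repeatedly. ∎

This matches the optimal classical bound at the total parameter $\sum_i\varepsilon_i$ [3]. For $n=2$, it improves the bound $\min\{\delta_1+e^{\varepsilon_1}\delta_2,\ \delta_2+e^{\varepsilon_2}\delta_1\}$ of [20].

### C. Absence of a Dominating Mechanism

The classical theorem has a second conclusion: every feasible stage is a degraded version of a BEC. Although the inequality (1) survives for quantum observations, this conclusion does not, and no other pair of states can replace the BEC.

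**Proposition 1.** *Let $0<\alpha<1$. There is no pair of states $(\rho,\sigma)$ with $T(\rho,\sigma)\le\alpha$ from which every pair at trace distance $\alpha$ can be obtained by applying a channel.*

*Proof:* Suppose that such a pair exists. Some channel maps it to the two rows of the BEC with erasure probability $1-\alpha$. Pulling back the two non-erasure outcomes gives effects $G_0,G_1$ with

$$\operatorname{Tr}\rho G_0=\operatorname{Tr}\sigma G_1=\alpha,\qquad\operatorname{Tr}\sigma G_0=\operatorname{Tr}\rho G_1=0.$$

Let $\Delta_\pm$ be the positive and negative parts of $\rho-\sigma$, and let $P_\pm$ project onto their supports. Then

$$\alpha=\operatorname{Tr}G_0(\Delta_+-\Delta_-)\le\operatorname{Tr}G_0\Delta_+\le\operatorname{Tr}\Delta_+\le\alpha.$$

Equality throughout forces $\operatorname{Tr}\Delta_+=\alpha$ and $G_0P_+=P_+$. Since $\operatorname{Tr}\sigma G_0=0$ implies $\sigma G_0=0$, we get $\sigma P_+=0$. By symmetry, $\rho P_-=0$.

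Set $K=\rho-\Delta_+=\sigma-\Delta_-$. The second expression shows that $KP_+=0$, and the first that $KP_-=0$. With $\Pi=I-P_+-P_-$, it follows that

$$K=\Pi K\Pi=\Pi\rho\Pi\ge0.$$

Also $K\le\rho$, $K\le\sigma$, and $\operatorname{Tr}K=1-\alpha>0$.

By assumption, some channel $\mathcal N$ maps $(\rho,\sigma)$ to two pure states at trace distance $\alpha$. Then $\mathcal N(K)$ is positive semidefinite and lies below two distinct rank-one projections, so $\mathcal N(K)=0$. This contradicts $\operatorname{Tr}\mathcal N(K)=1-\alpha$. ∎

## References

[1] I. Issa and A. B. Wagner, "An adaptive composition theorem for maximal leakage for binary inputs," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2022.

[2] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, pp. 1625–1657, 2020.

[3] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, pp. 4037–4049, 2017.

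[4] B. Wu, A. B. Wagner, G. E. Suh, and I. Issa, "Strong asymptotic composition theorems for mutual information measures," arXiv:2005.06033.

[5] A. Makur and J. Singh, "Bounds on maximal leakage over Bayesian networks," arXiv:2512.04955.

[6] F. Farokhi, "Maximal information leakage from quantum encoding of classical data," *Phys. Rev. A*, vol. 109, 022608, 2024.

[7] S. Xiao, Z. Zhao, J. Zhu, and F. Farokhi, "Maximal quantum leakage: operational interpretation and quantum channel analysis," arXiv:2607.15853.

[8] J. Watrous, *The Theory of Quantum Information*. Cambridge Univ. Press, 2018, ch. 3.

[9] A. Acín, "Statistical distinguishability between unitary operations," *Phys. Rev. Lett.*, vol. 87, 177901, 2001.

[10] G. Chiribella, G. M. D'Ariano, and P. Perinotti, "Memory effects in quantum channel discrimination," *Phys. Rev. Lett.*, vol. 101, 180501, 2008.

[11] Z. Ji, Y. Feng, R. Duan, and M. Ying, "Identification and distance measures of measurement apparatus," *Phys. Rev. Lett.*, vol. 96, 200401, 2006.

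[12] Z. Puchała, Ł. Pawela, A. Krawiec, R. Kukulski, and M. Oszmaniec, "Multiple-shot and unambiguous discrimination of von Neumann measurements," *Quantum*, vol. 5, 425, 2021.

[13] H. Yuan and C.-H. F. Fung, "Fidelity and Fisher information on quantum channels," *New J. Phys.*, vol. 19, 113039, 2017.

[14] R. Ito and R. Mori, "Lower bounds on the error probability of quantum channel discrimination by the Bures angle and the trace distance," arXiv:2107.03948.

[15] K. M. R. Audenaert *et al.*, "Discriminating states: The quantum Chernoff bound," *Phys. Rev. Lett.*, vol. 98, 160501, 2007.

[16] F. Salek, M. Hayashi, and A. Winter, "Usefulness of adaptive strategies in asymptotic quantum channel discrimination," arXiv:2011.06569.

[17] C. Jordan, "Essai sur la géométrie à $n$ dimensions," *Bull. Soc. Math. France*, vol. 3, pp. 103–174, 1875. See also P. R. Halmos, "Two subspaces," *Trans. Amer. Math. Soc.*, vol. 144, pp. 381–389, 1969.

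[18] E. Beatty and D. Stilck França, "Order $p$ quantum Wasserstein distances from couplings," arXiv:2402.16477.

[19] A. W. Harrow, A. Hassidim, D. W. Leung, and J. Watrous, "Adaptive versus nonadaptive strategies for quantum channel discrimination," *Phys. Rev. A*, vol. 81, 032339, 2010.

[20] C. Hirche, C. Rouzé, and D. Stilck França, "Quantum differential privacy: An information theory perspective," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, pp. 5771–5787, 2023.
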